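\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}

\title{Robust Mobility-Aware Content Caching: With Two Candidate
Trajectories, the Best Ratio Is $(1+o(1))\log_4F$ Unless
$\NP\subseteq\BPP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caching at small-cell base stations relieves the backhaul if contents are
stored where users will ask for them. For known trajectories, the
{\em MobiCacher} algorithm of Guan {\em et al.} has approximation ratio $F$,
the largest number of base stations that a user can sense at once, and
centralized methods achieve a constant ratio. Guan {\em et al.} left the
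robust version of the problem as future work. We study the version in which
each user has $K$ candidate trajectories and a request counts only if it is
served under all of them. Assuming $\NP\not\subseteq\BPP$, we prove that for
every fixed $K\ge2$ the best ratio of a randomized polynomial-time algorithm
is $(1+o(1))\ln F/\gamma_K$ as $F\to\infty$, where
$\gamma_K=\int_0^\infty(1-e^{-a})^Ka^{-2}\,da$. For two candidates this is
$(1+o(1))\log_4F$. The lower bound holds with unit caches and one time slot,
and uses unrestricted coverage patterns and user preferences. The matching
algorithm handles arbitrary cache capacities. For general $K$, we determine
the best ratio within a factor $O(\log\log F)$.
\end{abstract}

\section{Introduction\label{sec:intro}}

A dense cellular network places several small-cell base stations (small-BSs)
within reach of each mobile user (MU). Their backhaul links are often slow,
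so it pays to store contents at the small-BSs in advance. Since MUs move, a
good placement depends on where they will be.

Guan {\em et al.} \cite{guan} formulated this as the mobility-aware content
caching problem. They proved that their algorithm, {\em MobiCacher}, has
approximation ratio $F$, where $F$ bounds the number of small-BSs reachable
from an MU in one time slot. Their formulation takes the trajectories as
known. Since predictions can be wrong, they close by proposing the study of
a robust version, which they do not formalize.

This paper asks how far the ratio $F$ can be lowered. For known trajectories
it can be lowered to a constant by standard methods. We show that this
improvement is lost once each MU may follow either of two trajectories, and
we determine what replaces it.

In our formulation a predictor supplies $K$ candidate trajectories per MU. A
request earns utility only if the content is within reach under every
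candidate. Let $\alpha(K,F)$ be the infimum of the approximation ratios
achieved, in expectation, by randomized polynomial-time algorithms for given
constants $K$ and $F$. Define
\begin{equation}\label{eq:gamma}
\gamma_K=\int_0^\infty\frac{(1-e^{-a})^K}{a^2}\,da,\qquad K\ge2 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume $\NP\not\subseteq\BPP$.

(a) If $F\to\infty$ and $2\le K=o(\log F)$, then
\[
\alpha(K,F)=(1+o(1))\,\frac{\ln F}{\gamma_K}.
\]
In particular, $\alpha(2,F)=(1+o(1))\log_4F$.

(b) For all $K,F\ge2$,
\[
\alpha(K,F)=\Omega(K+\log K\log F).
\]
This bound is tight up to a constant factor when $K=O(\log F)$, and when
$K\ge(\ln F)^{1+\epsilon}$ for a fixed $\epsilon>0$. It is always tight up to
a factor $O(\log(2+\ln F))$.
\end{theorem}

The complexity assumption is needed only for the lower bounds. In the range
of part (a), we also show unconditionally that the natural linear relaxation
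has integrality gap $(1+o(1))\ln F/\gamma_K$.

Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:motivation}
explains why uncertainty changes the problem. Sec.~\ref{sec:problem} gives
the formulation. The lower bound is proved in Sec.~\ref{sec:lower} and
matched in Sec.~\ref{sec:rounding}. Sec.~\ref{sec:many} treats large $K$, and
Sec.~\ref{sec:conclusion} concludes.

\section{Related Work\label{sec:related}}

FemtoCaching \cite{femto} treats placement for stationary MUs as monotone
submodular maximization under a partition matroid. The problem of
\cite{guan} has the same form, so it admits the ratio $e/(e-1)$ for all $F$
\cite{ccpv}. Later mobility-aware designs, such as \cite{wang,ozfatura},
optimize against mobility statistics. Our objective is a worst case over
trajectories, and it is not submodular.

The closest results concern $F=1$ with unit caches. Our problem is then
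welfare maximization with rank-$K$ hypergraph valuations. Abraham
{\em et al.} \cite{abdr} gave a $K$-approximation for it, based on the
rounding of Kleinberg and Tardos \cite{kt}. Applied to our relaxation, their
analysis gives the ratio $KF$ for unit caches. The case $F=1$ also contains
$K$-set packing, which Lee, Svensson and Thiery \cite{lst} proved hard to
approximate within $\Omega(K)$ unless $\NP\subseteq\BPP$. For fixed $K$, these
results leave a gap between a constant and $O(F)$. We know of no earlier
bound that narrows the dependence on $F$.

Our proofs borrow several ideas. Reductions from projection games to
covering problems are classical \cite{feige}. Superposing many scales to
obtain logarithmic hardness is the method used for unique coverage
\cite{demaine,gl}, a problem whose objective is not monotone. To obtain the
leading constant we use the near-optimal projection games of Minzer and
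Zheng \cite{mz}, and we decode with the correlated sampling of \cite{kt}. Our
algorithm divides weights by uniform random numbers, as priority sampling
does \cite{dlt}, and fills each cache by systematic sampling, as in
\cite{bg}.

\section{Motivation\label{sec:motivation}}

Consider a road with small-BSs $1,\dots,n+1$, whose cells are disjoint and
whose caches hold one content each. For $j=1,\dots,n$, MU $j$ will be in cell
$j$ or cell $j+1$. It requests only content $j$, with normalized cost
$1+j/n$.

Suppose that {\em MobiCacher} is run with each MU's sojourn time split
equally between its two cells. Each small-BS $j\le n$ caches content $j$, and
small-BS $n+1$ caches content $n$. Only MU $n$ is sure to be served, so the
guaranteed utility is $2$. Giving both small-BSs to every second MU
guarantees at least $n/2$. The ratio is thus unbounded although $F=1$. A
robust placement must make different small-BSs {\em agree} on a content.

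Overlapping cells create the opposite need. Small-BSs that are reachable
together should {\em differ}, since one copy among them is enough. Suppose
that a content is spread over a fraction $p$ of the small-BSs, and that an MU
reaches $s$ small-BSs under each candidate. If $ps\gg1$, copies are wasted.
If $ps\ll1$, it is rare for all candidates to contain a copy. A given density
therefore suits only about one of the $\log F$ scales of $s$.
Sec.~\ref{sec:lower} turns this intuition into a proof.

\section{Robust Mobility-Aware Content Caching Problem\label{sec:problem}}

\subsection{Assumptions}

We keep the assumptions of \cite{guan}, except the one on mobility.
\begin{itemize}
\item Time is slotted, contents have equal sizes, and the placement does not
change over time.
\item Preferences are known and may differ between MUs.
\item The sets of reachable small-BSs are part of the input. No geometry is
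imposed on them.
\item Each MU has $K$ candidate trajectories, not necessarily distinct. Under
each of them, it reaches at most $F$ small-BSs in any slot.
\end{itemize}

\subsection{Problem Formulation}

Let $\mathcal F$, $\mathcal I$, $\mathcal L$ and $\mathcal T$ be the sets of
small-BSs, MUs, contents and slots. Small-BS $f$ stores a set $\mathcal L_f$
of at most $C_f$ contents, where $C_f$ is a positive integer. MU $i$ has
normalized cost $c_{i,l}\ge0$ for content $l$. Under its $k$th candidate, it
reaches the set $\mathcal F^\tau_{i,k}$ in slot $\tau$. The problem is
\begin{align}
\max_{\{\mathcal L_f\}}\quad&\mathcal U=\sum_{\tau\in\mathcal T}
\sum_{i\in\mathcal I}\sum_{l\in\mathcal O_i^\tau}c_{i,l},\label{eq:obj}\\
\text{s.t.}\quad&|\mathcal L_f|\le C_f,\qquad
\mathcal O_i^\tau=\bigcap_{k=1}^K\ \bigcup_{f\in\mathcal F^\tau_{i,k}}
\mathcal L_f .\nonumber
\end{align}
For $K=1$ this is the problem of \cite{guan}.

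Call a triple $d=(\tau,i,l)$ a {\em demand}. It has a content $l_d=l$, a
weight $c_d=c_{i,l}$ and {\em candidate sets}
$S_{d,k}=\mathcal F^\tau_{i,k}$. It is {\em served} if every candidate set
contains a small-BS that caches $l_d$. The linear relaxation, with all
variables in $[0,1]$, is
\begin{align}
\max\quad&\textstyle\sum_dc_dz_d\label{eq:lp}\\
\text{s.t.}\quad&\textstyle\sum_lx_{f,l}\le C_f&&\forall f,\nonumber\\
&\textstyle z_d\le\sum_{f\in S_{d,k}}x_{f,l_d}&&\forall d,k.\nonumber
\end{align}
With binary variables, (\ref{eq:lp}) is exactly (\ref{eq:obj}). It is the
robust counterpart, in the usual constraint-wise sense \cite{btn}, of the
integer program for known trajectories. One could instead take the worst
candidate after summing over contents. Sec.~\ref{subsec:variant} shows that
this variant admits no ratio depending on $K$ and $F$ alone, unless
$\NP\subseteq\BPP$.

We record some facts about $\gamma_K$. Integration by parts gives
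$\gamma_K=\E[1/X]$, where $X$ is the maximum of $K$ independent exponential
variables of mean one. Thus
$\gamma_2=\int_0^\infty2(e^{-a}-e^{-2a})a^{-1}da=\ln4$. Moreover,
\begin{equation}\label{eq:gammabounds}
\gamma_K\ge1/K\qquad\text{and}\qquad\gamma_K=\Theta(1/\log K).
\end{equation}
The lower bounds follow from Jensen's inequality and
$\E X=\sum_{j\le K}1/j$. For the upper bound, split (\ref{eq:gamma}) at
$a_0=\frac12\ln K$. The part above $a_0$ is at most $1/a_0$. Below $a_0$, the
integrand is at most $(1-e^{-a_0})^{K-2}\le e^{-(K-2)/\sqrt K}$.

\section{Lower Bound\label{sec:lower}}

Until Sec.~\ref{subsec:variant}, all instances have one slot and unit caches,
and each MU requests one content. We therefore describe an instance by
listing its demands. A {\em $\beta$-sample} of a finite set contains each
element independently with probability $1-e^{-\beta}$. It meets a given
subset of size $m$ with probability $1-e^{-\beta m}$.

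\subsection{An Example for the Relaxation}

The constant $\gamma_K$ comes from the following inequality.

\begin{lemma}\label{lem:scale}
For $K\ge2$ and $m_1,\dots,m_K\ge0$,
\[
\int_0^\infty\prod_{k=1}^K(1-e^{-\beta m_k})\,\frac{d\beta}{\beta^2}
\le\frac{\gamma_K}{K}\sum_{k=1}^Km_k .
\]
\end{lemma}

\begin{proof}
By the AM--GM inequality, the product is at most
$\frac1K\sum_k(1-e^{-\beta m_k})^K$. Substitute $a=\beta m_k$ in each term
with $m_k>0$.
\end{proof}

Since $1-e^{-\beta}\ge\beta-\beta^2/2$, we also have, for $0<\beta_0\le1$,
\begin{equation}\label{eq:log}
\int_{\beta_0}^1(1-e^{-\beta})\,\frac{d\beta}{\beta^2}
\ge\ln\frac1{\beta_0}-\frac12 .
\end{equation}

\begin{proposition}\label{prop:gap}
For $K,F\ge2$, the integrality gap of (\ref{eq:lp}) is at least
$(\ln F-\frac12-2\sqrt K)/\gamma_K$.
\end{proposition}

\begin{proof}
Take $F$ contents and $K$ disjoint groups of $F$ small-BSs. Let $P_\beta$ be
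the law of independent $\beta$-samples $S_1,\dots,S_K$ of the $K$ groups. For
every content and every tuple $(S_1,\dots,S_K)$, create a demand with these
candidate sets and with weight
\[
\frac1F\int_{1/F}^1P_\beta(S_1,\dots,S_K)\,\frac{d\beta}{\beta^2}.
\]
Suppose that a placement has $m_{k,l}$ copies of content $l$ in group $k$. By
Lemma~\ref{lem:scale}, its utility is at most
$\frac{\gamma_K}{KF}\sum_{k,l}m_{k,l}\le\gamma_K$.

In the relaxation, set $x_{f,l}=1/F$ and $z_d=\min_k|S_k|/F$. Under
$P_\beta$, each $|S_k|/F$ has mean $1-e^{-\beta}$ and variance at most
$\beta/F$. The largest of the $K$ deviations from the mean is at most the
square root of the sum of their squares. Hence
$\E z_d\ge1-e^{-\beta}-\sqrt{K\beta/F}$. Integrating and using (\ref{eq:log})
gives the value at least $\ln F-\frac12-2\sqrt K$.
\end{proof}

\subsection{The Reduction}

We now extend this bound from the relaxation to all efficient algorithms.

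\begin{theorem}\label{thm:hard}
For every $\epsilon\in(0,1)$ there is an $F_0$ such that, for all $F\ge F_0$
and $2\le K\le(\ln F)^2$, it is NP-hard to approximate (\ref{eq:obj}) within
$(1-\epsilon)\ln F/\gamma_K$. This holds with one slot, unit caches, at most
$F$ contents, and one requested content per MU.
\end{theorem}

A {\em projection game} $\Psi$ consists of a bipartite graph $(U,V,E)$,
alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$
for each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if
$\pi_e(\sigma(u))=\sigma(v)$. The value $\val(\Psi)$ is the largest fraction
of edges that a labeling satisfies.

\begin{theorem}[Minzer and Zheng \cite{mz}]\label{thm:mz}
For every $\zeta>0$, every sufficiently large power of two $q$, and every
$\delta>0$, it is NP-hard to distinguish $\val(\Psi)\ge1-\delta$ from
$\val(\Psi)\le q^{-(1-\zeta)}$ for projection games whose alphabets have size
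at most $q$.
\end{theorem}

Fix a game $\Psi$ and a number $\beta_0\in(0,1)$. Let $R=|\Sigma_U|$ and
identify $\Sigma_U$ with $\mathbb Z_R$. The library is $\mathbb Z_R$, and the
set of small-BSs is $U\times\mathbb Z_R$.

A random {\em star} $\omega=(v,e_1,\dots,e_K,l)$ is drawn as follows. The
vertex $v\in V$ is chosen with probability proportional to its degree. The
edges $e_k=(u_k,v)$ are independent uniform edges at $v$. The content $l$ is
uniform and independent of the rest. Note that each $e_k$ is uniform in $E$.

For each star $\omega$ and each $H\subseteq\Sigma_V$, create a demand for
content $l$ with the candidate sets
\[
S_k=\{(u_k,\,a-l):a\in\mathbb Z_R,\ \pi_{e_k}(a)\in H\}.
\]
Its weight is $\Pr[\omega]\int_{\beta_0}^1P_\beta(H)\beta^{-2}d\beta$, where
$P_\beta$ is now the law of a $\beta$-sample of $\Sigma_V$. Every candidate
set has size at most $R$. For fixed $K$ and $q$, the instance has polynomial
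size.

Consider any placement. Filling an empty cache cannot lower the utility, so
assume that all caches are full. Define the label lists
\[
A_u^l=\{a:\text{small-BS }(u,a-l)\text{ caches }l\}.
\]
Each small-BS $(u,j)$ adds one label to one list of $u$, so
\begin{equation}\label{eq:budget}
\sum_{l}|A_u^l|=R\qquad\text{for every }u\in U.
\end{equation}
For a star $\omega$, put $m_k=|A_{u_k}^l|$ and $B_k=\pi_{e_k}(A_{u_k}^l)$.
The demand $(\omega,H)$ is served exactly when $H$ meets every $B_k$. Thus
$\mathcal U=\E_\omega\,g(\omega)$, where
\[
g(\omega)=\int_{\beta_0}^1\Pr_{H\sim P_\beta}[H\text{ meets every }B_k]\,
\frac{d\beta}{\beta^2}.
\]

\begin{lemma}\label{lem:yes}
If $\val(\Psi)\ge1-\delta$ with $\delta\le1/K$, then some placement has
$\mathcal U\ge(1-K\delta)(\ln(1/\beta_0)-\frac12)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be an optimal labeling, and let small-BS $(u,j)$ cache content
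$\sigma(u)-j$. Then $A_u^l=\{\sigma(u)\}$ for all $l$. With probability at
least $1-K\delta$, all edges of the star are satisfied. In that case every
$B_k$ equals $\{\sigma(v)\}$, and $g(\omega)$ is the integral in
(\ref{eq:log}).
\end{proof}

\subsection{Games of Small Value}

We show that the sets $B_k$ are nearly disjoint when the value is small.
Decoding each content separately would lose the square of the list size, and
with it half of the scales. The next lemma decodes all contents together and
loses only the first power.

\begin{lemma}\label{lem:decode}
For every placement with full caches and all $k\ne k'$,
\[
\E_\omega\left[\frac{|B_k\cap B_{k'}|}{m_k+m_{k'}}\right]\le\val(\Psi),
\]
where $0/0$ is read as $0$.
\end{lemma}

\begin{proof}
We construct a random labeling. Draw independent exponential variables
$\xi_l$ of mean one, one per content. Each $u\in U$ selects the content
$l(u)$ that minimizes $\xi_l/|A_u^l|$ among its nonempty lists. It takes a
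uniform label from $A_u^{l(u)}$. Each $v\in V$ picks a uniform incident edge
$e'=(u',v)$, draws a fresh uniform $a'\in A_{u'}^{l(u')}$, and takes the
label $\pi_{e'}(a')$.

Fix an edge $e=(u,v)$, the edge $e'$ picked by $v$, and a content $l$ for
which $m=|A_u^l|$ and $m'=|A_{u'}^l|$ are positive. For each content $h$, put
\[
\rho_h=\max\{|A_u^h|/m,\ |A_{u'}^h|/m'\}.
\]
Then $\rho_l=1$. Apart from ties, $l(u)=l(u')=l$ holds exactly when
$\xi_h>\rho_h\xi_l$ for all $h\ne l$. By (\ref{eq:budget}), this has
probability
\[
\frac1{\sum_h\rho_h}\ge\frac1{R/m+R/m'}=\frac{mm'}{R(m+m')}.
\]
Given this event, $e$ is satisfied with probability at least
$|\pi_e(A_u^l)\cap\pi_{e'}(A_{u'}^l)|/(mm')$. This also holds when $u=u'$,
because $a'$ is drawn afresh.

The events for different $l$ are disjoint. Hence, given $e'$, the edge $e$ is
satisfied with probability at least
\[
\frac1R\sum_l\frac{|\pi_e(A_u^l)\cap\pi_{e'}(A_{u'}^l)|}
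{|A_u^l|+|A_{u'}^l|}.
\]
For uniform $e$, the pair $(e,e')$ has the law of $(e_k,e_{k'})$. Averaging
proves the lemma.
\end{proof}

\begin{lemma}\label{lem:no}
Every placement satisfies
\[
\mathcal U\le\gamma_K\left(1+\frac{K^5\ln(1/\beta_0)}{\beta_0}\,
\val(\Psi)\right).
\]
\end{lemma}

\begin{proof}
Let $N=K/(\beta_0\gamma_K)$. We claim that every star satisfies
\begin{equation}\label{eq:star}
g(\omega)\le\frac{\gamma_K}K\sum_km_k
+N\ln\frac1{\beta_0}\sum_{k<k'}\frac{|B_k\cap B_{k'}|}{m_k+m_{k'}} .
\end{equation}
If $\sum_km_k\ge N$, the first term is at least $1/\beta_0$, which is at
least $g(\omega)$.

Otherwise, let $Q$ be the set of labels that lie in two or more of the $B_k$.
If $H$ meets every $B_k$, then it meets $Q$ or it meets every
$B_k\setminus Q$. The sets $B_k\setminus Q$ are disjoint and have sizes at
most $m_k$. Hence the probability in the definition of $g(\omega)$ is at most
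\[
\beta|Q|+\prod_k(1-e^{-\beta m_k}).
\]
By Lemma~\ref{lem:scale},
$g(\omega)\le|Q|\ln(1/\beta_0)+\frac{\gamma_K}K\sum_km_k$. Now
(\ref{eq:star}) follows from $|Q|\le\sum_{k<k'}|B_k\cap B_{k'}|$ and
$m_k+m_{k'}\le N$.

Take expectations in (\ref{eq:star}). By (\ref{eq:budget}), $\E m_k=1$. With
Lemma~\ref{lem:decode} we obtain
$\mathcal U\le\gamma_K+K^2N\ln(1/\beta_0)\val(\Psi)$. Finally,
(\ref{eq:gammabounds}) gives $K^2N\le\gamma_KK^5/\beta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Theorem~\ref{thm:mz} with $\zeta=\epsilon/10$, with the power of two
$q\in(F/2,F]$, and with $\delta=\zeta/K$. Set $\beta_0=q^{-(1-2\zeta)}$. All
candidate sets have size at most $R\le F$.

If $\val(\Psi)\ge1-\delta$, Lemma~\ref{lem:yes} shows that the optimum is at
least
\[
(1-\zeta)\bigl((1-2\zeta)\ln q-\tfrac12\bigr).
\]
If $\val(\Psi)\le q^{-(1-\zeta)}$, Lemma~\ref{lem:no} shows that it is at most
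$\gamma_K(1+K^5q^{-\zeta}\ln q)$. Since $K\le(\ln F)^2$, this is at most
$(1+\zeta)\gamma_K$ for large $F$.

The integrals in the weights come from a finite set of constants that does
not depend on the game. Replace them by rationals within a factor $1+\zeta$.
For large $F$, the ratio between the two cases still exceeds
$(1-\epsilon)\ln F/\gamma_K$.
\end{proof}

A randomized algorithm whose expected ratio is below this gap would, in the
first case, exceed the bound of the second case with constant probability.
Repeating it would give $\NP\subseteq\BPP$.

\subsection{Taking the Worst Case per User\label{subsec:variant}}

Suppose that MU $i$ is instead credited with the minimum, over its
candidates, of the total cost of the contents it can reach. On the instances
above this is the same objective, so Theorem~\ref{thm:hard} still holds. With
two contents per MU, the variant directly encodes projection games.

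\begin{proposition}
This variant is NP-hard to approximate within any constant, even for $K=2$
and $F=1$.
\end{proposition}

\begin{proof}
Take a game from Theorem~\ref{thm:mz} with $n_0$ vertices. Replace each vertex
by $n$ copies and each edge by the corresponding $n^2$ edges. This preserves
the value, as one sees by choosing a random copy of each vertex. Let $E$ be
the new edge set.

Make each vertex $t$ a small-BS with a unit cache, and let it own one content
$(t,a)$ for each of its labels. For each edge $e=(u,v)$ and each
$a\in\Sigma_U$, create an MU with candidate sets $\{u\}$ and $\{v\}$. It has
cost $1/|E|$ for each of $(u,a)$ and $(v,\pi_e(a))$.

If both ends of an edge cache contents of their own, the edge earns $1/|E|$
when these labels satisfy it, and nothing otherwise. Any other edge earns at
most $q/|E|$, and only if one end caches a content owned by the other. There
are at most $nn_0$ such pairs of vertices, each joined by at most $|E|/n^2$
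edges. The optimum therefore lies between $\val(\Psi)$ and
$\val(\Psi)+qn_0/n$. Take $n=q^2n_0$, $\zeta=\delta=1/2$ and $q$ large.
\end{proof}

\section{Rounding Solution\label{sec:rounding}}

Algorithm~\ref{algo} matches the lower bound. It multiplies all fractional
copies of a content by one common random factor, which makes the small-BSs
agree. The small-BSs then sample independently, which makes them differ.

\begin{algorithm}[t]
\caption{Robust placement with parameter $M\ge1$\label{algo}}
\begin{algorithmic}[1]
\STATE Compute an optimal solution $(x,z)$ of (\ref{eq:lp}).
\STATE Draw independent uniform $r_l\in(0,1]$ for $l\in\mathcal L$.
\STATE Set the {\em score} $w_{f,l}$ to $x_{f,l}/r_l$ if this is at least
$1/F$, and to $0$ otherwise.
\FOR{each small-BS $f$, independently}
\STATE In order of decreasing score, set $y_{f,l}$ to the minimum of
$w_{f,l}/M$, $1$, and the part of $C_f$ not yet assigned.\label{line:fill}
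\STATE Cache at most $C_f$ contents, including each $l$ with probability
$y_{f,l}$.\label{line:sample}
\ENDFOR
\end{algorithmic}
\end{algorithm}

To carry out line~\ref{line:sample}, lay half-open intervals of lengths
$y_{f,l}$ end to end in $[0,C_f)$. Draw a uniform $\theta\in[0,1)$, and cache
the contents whose intervals meet $\theta+\mathbb Z$.\footnote{Polynomially
many random bits suffice. Rounding $r_l$ up to a multiple of $2^{-b}$
preserves (\ref{eq:tail})--(\ref{eq:mass}) and lowers each probability
$\Pr[r_l\le s]$ by at most $2^{-b}$. The nonzero $z_d$ have polynomial bit
length, so the relative loss can be made arbitrarily small. The same is true
of discretizing $\theta$.}

For every $t>0$, the scores satisfy
\begin{equation}\label{eq:tail}
\Pr[w_{f,l}\ge t]\le x_{f,l}\min\{F,1/t\}.
\end{equation}
Put $\lambda=1+\ln(FM)$. Integrating (\ref{eq:tail}) gives
\begin{equation}\label{eq:moments}
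\begin{aligned}
\E[\min\{w_{f,l},M\}]&\le\lambda x_{f,l},\\
\E[\min\{w_{f,l},M\}^2]&\le2Mx_{f,l}.
\end{aligned}
\end{equation}
Fix a demand $d$, and write $l=l_d$ and $z=z_d$. Each candidate set $S$ of
$d$ has at most $F$ members, so
\begin{equation}\label{eq:mass}
w(S):=\sum_{f\in S}w_{f,l}\ge\frac z{r_l}-1 .
\end{equation}
We measure the competition that $l$ faces at $f$ by
$W_f=\sum_{h\ne l}\min\{w_{f,h},M\}$. The family $(W_f)$ is independent of
$r_l$. Each $W_f$ has independent summands, so (\ref{eq:moments}) gives
\begin{equation}\label{eq:W}
\E W_f\le\lambda C_f,\qquad\operatorname{Var}W_f\le2MC_f .
\end{equation}

\begin{theorem}\label{thm:alg}
Let $K\ge2$ and $0<\eta<1/2$. Suppose that $\lambda\le(1-2\eta)M$ and
$4K\le\eta^2M$. Then Algorithm~\ref{algo} serves each demand $d$ with
probability at least
\[
\left(1-\frac{4K}{\eta^2M}\right)\frac{\gamma_K}{(1+\eta)^2M}\,z_d .
\]
\end{theorem}

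\begin{proof}
Assume $z>0$. Call $f$ {\em congested} if at least $C_f$ contents other than
$l$ have score at least $\eta M$ at $f$, or if $W_f>(1-\eta)MC_f$. By
(\ref{eq:tail}) and Markov's inequality, the first event has probability at
most $1/(\eta M)$. By (\ref{eq:W}) and Chebyshev's inequality, the second has
probability at most $2/(\eta^2M)$. Hence
\begin{equation}\label{eq:congested}
\Pr[f\text{ is congested}]\le\frac3{\eta^2M}.
\end{equation}

Let $p_f=\min\{w_{f,l}/M,1\}$. We claim that $y_{f,l}=p_f$ when $f$ is not
congested. If $w_{f,l}\ge\eta M$, at most $C_f-1$ contents precede $l$, so a
full unit of capacity remains. If $w_{f,l}<\eta M$, the remaining capacity is
at least $C_f-W_f/M\ge\eta>p_f$.

Given the scores, the events ``$f$ caches $l$'' are independent. Their joint
law is thus that of the events $\theta_f\le y_{f,l}$, where the $\theta_f$ are
uniform on $[0,1]$ and independent of each other and of the scores. Call $f$
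{\em marked} if $\theta_f\le p_f$. Let $G$ be the event that every candidate
set of $d$ contains a marked small-BS.

The marks depend only on $r_l$ and the $\theta_f$, while congestion depends
only on the $r_h$ with $h\ne l$. Condition on any marks for which $G$ holds,
and pick one marked small-BS from each candidate set. The demand is served
unless one of these is congested. By (\ref{eq:congested}),
\begin{equation}\label{eq:served}
\Pr[d\text{ is served}]\ge\left(1-\frac{3K}{\eta^2M}\right)\Pr[G].
\end{equation}

Given $r_l$, the marks are independent. A candidate set $S$ has no mark with
probability $\prod_{f\in S}(1-p_f)\le e^{-w(S)/M}$. The candidate sets may
overlap, but increasing events of independent bits are positively correlated
(Harris's inequality \cite{harris}). Using (\ref{eq:mass}) and substituting
$a=(z/r-1)/M$, we obtain
\begin{align*}
\Pr[G]&\ge\int_0^z\bigl(1-e^{-(z/r-1)/M}\bigr)^K\,dr\\
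&=\frac zM\int_0^\infty\frac{(1-e^{-a})^K}{(a+1/M)^2}\,da\\
&\ge\frac z{(1+\eta)^2M}\int_{1/(\eta M)}^\infty
\frac{(1-e^{-a})^K}{a^2}\,da .
\end{align*}
Since $K\ge2$, the last integrand is at most $1$ for all $a>0$. The last
integral is therefore at least $\gamma_K-1/(\eta M)$, which is at least
$\gamma_K(1-K/(\eta^2M))$ by (\ref{eq:gammabounds}). Combining this with
(\ref{eq:served}) proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $L=\ln F$, $\eta=(K/L)^{1/3}=o(1)$ and $M=(1+4\eta)L$. For large $F$,
\[
(1-2\eta)M\ge L+\eta L\ge L+L^{2/3}\ge\lambda .
\]
Also $4K/(\eta^2M)\le4\eta$. Sum the bound of Theorem~\ref{thm:alg} over the
demands, with weights $c_d$. The expected utility is then within a factor
$(1+O(\eta))L/\gamma_K$ of the optimum of (\ref{eq:lp}).
Theorem~\ref{thm:hard} gives the matching lower bound.
\end{proof}

Together with Proposition~\ref{prop:gap}, this calculation shows that the
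integrality gap is $(1+o(1))\ln F/\gamma_K$ in the same range of $K$.

\section{Performance With Many Candidates\label{sec:many}}

For large $K$, the union bound over congested small-BSs becomes costly. We
replace line~\ref{line:fill} by a rule that shares capacity. Call a content
{\em large} at $f$ if its score is at least $M$. Large contents receive
$y_{f,l}=1$ while capacity lasts, and $0$ afterwards. Let $C'$ be the capacity
that remains, and let $W'$ be the total score of the other contents. Each of
these receives $y_{f,l}=\min\{1,C'w_{f,l}/W'\}$, or $0$ if $W'=0$.

\begin{theorem}\label{thm:many}
Let $K,F\ge2$, $L=\ln F$, $M=128(K+L)$ and
\[
J=4+\frac{\ln(4K)}{\ln(2+K/L)}.
\]
The modified algorithm has ratio at most $2(JM+1)$.
\end{theorem}

\begin{proof}
Fix a demand as before. Put $Y_f=2W_f/C_f$ and $Z_f=\min\{1,Y_f/M\}$. We
first show that, whenever $w=w_{f,l}>0$,
\begin{equation}\label{eq:miss}
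1-y_{f,l}\le Z_f^{\,w/M}.
\end{equation}
This is trivial if $Y_f\ge M$. Otherwise, at most $W_f/M<C_f/2$ contents
other than $l$ are large. If $l$ is large, then $y_{f,l}=1$. If it is not,
then $C'\ge\max\{1,C_f/2\}$ and $W'\le w+W_f$, so
\[
y_{f,l}\ge\frac{C'w}{C'w+W_f}\ge\frac w{w+Y_f}.
\]
This settles the case $Y_f=0$. For $Y_f>0$, Bernoulli's inequality with
exponent $w/M<1$ gives $1+w/Y_f\ge(1+M/Y_f)^{w/M}$, and (\ref{eq:miss})
follows.

Next we bound $\E Z_f^J$. By (\ref{eq:W}), $\E Y_f\le2\lambda$ and
$\operatorname{Var}Y_f\le8M$. If $Y_f>4\lambda$, then
$Z_f^J\le Z_f^2\le4(Y_f-\E Y_f)^2/M^2$. Therefore
\[
\E Z_f^J\le(4\lambda/M)^J+32/M .
\]
We have $4\lambda\le\max\{8L,\,8+8\ln M\}$. Moreover, $M/(8L)\ge2+K/L$, and
$M\ge256$ implies $M/(8+8\ln M)\ge M^{1/4}\ge(4K)^{1/4}$. By the choice of
$J$ and $M$, both terms above are at most $1/(4K)$. Thus
$\E Z_f^J\le1/(2K)$.

Now condition on any $r_l\le z/(JM+1)$. By (\ref{eq:mass}), every candidate
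set $S$ has $w(S)\ge JM$. By (\ref{eq:miss}) and the weighted AM--GM
inequality,
\[
\prod_{f\in S}(1-y_{f,l})\le\sum_{f\in S}\frac{w_{f,l}}{w(S)}\,Z_f^J .
\]
The weights on the right are fixed by $r_l$, and the $Z_f$ are independent of
$r_l$. So $S$ lacks the content with probability at most $1/(2K)$. A union
bound over the $K$ candidate sets shows that the demand is served with
conditional probability at least $1/2$. Its overall probability of being
served is at least $z/(2(JM+1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Given an instance of $K$-set packing, make each element a small-BS with a
unit cache. Give each set its own content and one unit-weight demand, whose
candidate sets are the singletons of its elements. The served demands form a
packing, and every packing can be served. Hence $\alpha(K,F)=\Omega(K)$ by
\cite{lst}.

If $F$ is large and $K\le L^2$, Theorem~\ref{thm:hard} and
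(\ref{eq:gammabounds}) give $\alpha(K,F)=\Omega(L\log K)$. In all other cases,
$L\log K=O(K)$. This proves the lower bound.

Theorem~\ref{thm:many} gives the upper bound $O((K+L)J)$. If $K=O(L)$, this is
$O(L\log K)$. If $K\ge L^{1+\epsilon}$, then $J=O(1+1/\epsilon)$. Finally,
$J=O(1)$ when $K\ge L^2$, and $J=O(\log(2+L))$ when $K<L^2$.
\end{proof}

\section{Summary and Future Work\label{sec:conclusion}}

We formulated a robust version of mobility-aware content caching with $K$
candidate trajectories per MU. For every fixed $K\ge2$, linear programming and
randomized rounding achieve the ratio $(1+o(1))\ln F/\gamma_K$. No
polynomial-time algorithm improves the leading constant unless
$\NP\subseteq\BPP$. The overlap parameter $F$ of {\em MobiCacher}, which can
be removed from the ratio when trajectories are known, thus governs the
difficulty of the robust problem.

Two questions remain. Our bounds may differ by a factor $O(\log\log F)$ when
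$K$ grows slightly faster than $\log F$. Also, the hard instances use
arbitrary coverage patterns and user-specific preferences. They do not rule
out better ratios for disk-shaped cells or for a common popularity profile.

\end{document}
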